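\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Clip}{\operatorname{Clip}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\epsilon}

\title{A short proof of the optimal single-copy rate for learning fermionic Gaussian states}
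\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive single-copy measurements learn any fermionic Gaussian state on $m$ modes to trace distance $\eps$ from $O(m^3/\eps^2)$ copies, which matches the known lower bound. This is the main theorem of Rubin, arXiv:2611.13428. We give a short, self-contained proof that uses only the variances of single matrix entries. The protocol measures in the normal modes of its current estimate, clips the eigenvalues of the result, doubles the number of shots and repeats. The analysis follows one number, the Frobenius distance between the square roots of the true and the estimated Nambu matrix. It holds for every $m\ge1$ and every spectrum, lowers the constant from more than $10^{21}$ to $2.1\cdot10^5$, and gives the stronger conclusion that $N$ copies reach expected infidelity $O(m^3/N)$.
\end{abstract}

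\section{Introduction}\label{sec:intro}

Why is a nearly pure state of free fermions no harder to learn than a very mixed one? A Gaussian state on $m$ modes is fixed by a $2m\times2m$ matrix of two-point functions, and $N$ copies measured one at a time give each entry with variance of order $m/N$. Far from purity the Frobenius error of this matrix controls the trace distance, so $m^3/\eps^2$ copies give accuracy $\eps$. Near purity the state is much more sensitive to some entries than to others. Those entries can also be measured more precisely, but the obvious way to do so uses the normal modes of the state, which are unknown.

Table~\ref{tab:main} lists the single-copy upper bounds. Bittel, Mele, Eisert and Leone \cite{BMEL} learned all mixed Gaussian states from $m^4/\eps^2$ copies, up to a logarithm. Rubin \cite{RubLB} proved the lower bound $\Omega(m^3/\eps^2)$, which separates single copies from the collective rate $\Theta(m^2/\eps^2)$ \cite{CFG}. He matched it at a fixed distance from purity and conjectured that it is attained, up to logarithms, on all states. In \cite[Thm.~5.1]{Rub} he proved the conjecture with no logarithm. That proof, the only one we know of, first learns a frame to relative error in operator norm, using Bernstein's inequality and nets. It then sorts the modes into dyadic bands, removes the error between distant bands by a rotation constructed as a fixed point, and bounds three parts of the error by three different inequalities \cite[Apps.~C and~D]{Rub}.

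\begin{table}[t]
\centering\small
\caption{Single-copy upper bounds for $m$-mode fermionic Gaussian states at success probability $2/3$. Here $\Gamma$ is the covariance matrix, and $C_B\ge6.7\cdot10^{21}$ is the constant obtained in \cite{Rub}.}
\label{tab:main}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
state class & guarantee & copies & source\\
\midrule
all states & $\|\hat\rho-\rho\|_1\le\eps$ & $O(m^4\log(2m)/\eps^2)$ & \cite{BMEL}\\
$\|\Gamma\|_\op\le1-c$ & $\|\hat\rho-\rho\|_1\le\eps$ & $O(m^3/(c\,\eps^2))$ & \cite{RubLB}\\
all states & $\|\hat\rho-\rho\|_1\le\eps$ & $C_B(m^3/\eps^2+m^3)$ for $m\ge17$ & \cite{Rub}\\
all states & infidelity $\le\eps^2/4$, hence $\|\hat\rho-\rho\|_1\le\eps$ & $2.1\cdot10^5\,m^3/\eps^2$ & Thm.~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

We prove the same theorem (Theorem~\ref{thm:main}) by following a single number,
\[
H(G,M):=\|\sqrt G-\sqrt M\|_F ,
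\]
where $G$ is the Nambu matrix of two-point functions and $M$ is the current estimate. This number does two jobs. It bounds the distance between the corresponding Gaussian states, whatever their spectra (Lemma~\ref{lem:state}). It also says how good the normal modes of $M$ are as a frame for the next measurement. If $G$ is measured in that frame, with $n$ shots in each of $4m$ settings, the new estimate $M'$ satisfies
\begin{equation}\label{eq:intro}
\E\,H(G,M')^2\le4v+8\sqrt v\,H(G,M),\qquad v:=4m^2/n
\end{equation}
(Proposition~\ref{prop:round}). Doubling $n$ in every round therefore keeps $\E H^2$ of order $v$, and the total cost is at most twice that of the last round.

The new step is the proof of \eqref{eq:intro}. Let $Z$ be the raw estimate, and let $D$ be diagonal in the measured frame with entries $\sqrt{G_{xx}}$. Write the error as $Z-G=DX+XD$. The entries of $X$ then have variance at most $1/(2n)$, however bad the frame is. Completing the square gives
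\[
Z=(\sqrt G+X)^2+(D-\sqrt G)X+X(D-\sqrt G)-X^2 .
\]
The first term is within $\|X\|_F$ of $G$ in the distance $H$. Each of the others is a product of two factors that are small in Frobenius norm. It is thus small in trace norm, and the Powers--St{\o}rmer inequality converts this into a bound on $H^2$.

The other ingredients are known. The measurement is the pair-rotation measurement of \cite[\S3.5]{Rub}, with a fixed schedule in place of random matchings. The fact that its noise scales with the occupations, the repeated change to an estimated eigenframe and the clipping also come from that paper. Its positive-part repair lemma for bosons \cite[App.~F]{Rub} completes a square in a related way, with weights taken in the true eigenbasis. Measuring in an estimated eigenbasis is an older idea, used for a qubit in \cite{Mah} and earlier work, and in general dimension by Chen, Huang, Li, Liu and Sellke \cite{CHLLS} and by Flammia and O'Donnell \cite{FO}. Comparing Gaussian states through square roots and purifications goes back to Powers and St{\o}rmer \cite{PS} and Araki \cite{Ara}; see \cite{BMEL,Hol} for related bounds. We prove these ingredients in the form we need and use no result of \cite{Rub}. The matching lower bound is quoted from \cite{RubLB}, as it is in \cite{Rub}.

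Section~\ref{sec:background} sets the notation and proves the facts about $H$. Section~\ref{sec:measurement} describes the measurement, Section~\ref{sec:frame} proves \eqref{eq:intro}, and Section~\ref{sec:main} deduces the theorem. Sections~\ref{sec:discussion} and~\ref{sec:open} and Appendix~\ref{app:rounds} contain complements that the theorem does not need.

\section{Background}\label{sec:background}

Throughout, $d:=2m$. We write $\Tr$ for traces on Fock space, $\tr$ for traces of coefficient matrices, $\langle A\rangle:=\Tr(\rho A)$, and a bar for complex conjugation in the standard basis. The operator, Frobenius and trace norms are $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_1$; recall that $\|AB\|_1\le\|A\|_F\|B\|_F$. The fidelity $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1^2$ does not decrease under a partial trace, and it bounds the trace distance $\frac12\|\rho-\sigma\|_1$ through \cite{FvdG}
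\begin{equation}\label{eq:fvdg}
\|\rho-\sigma\|_1^2\le4\big(1-F(\rho,\sigma)\big).
\end{equation}
A \emph{single-copy adaptive protocol} measures each copy separately and may choose each measurement from the earlier outcomes.

\subsection{Fermionic Gaussian states}\label{subsec:fermions}

\paragraph{The Nambu matrix.}
Let $c_1,\dots,c_d$ be the Majorana operators of $m$ modes, Hermitian with $\{c_a,c_b\}=2\delta_{ab}$. For $u\in\C^d$ put $c(u):=2^{-1/2}\sum_au_ac_a$, so that $c(u)^\dagger=c(\bar u)$ and $\{c(u)^\dagger,c(w)\}=u^\dagger w$. The \emph{Nambu matrix} $G$ of a state is defined by $u^\dagger Gw=\langle c(u)^\dagger c(w)\rangle$. It belongs to
\[
\K:=\{M\in\C^{d\times d}:\ M\succeq0,\ M+\bar M=I\}.
\]
Every $M\in\K$ satisfies $M\preceq I$ and has the form $\frac12(I-i\Gamma)$ with $\Gamma$ real antisymmetric. For $M=G$, this $\Gamma$ is the usual covariance matrix.

\paragraph{Frames.}
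A \emph{frame} is an orthonormal basis $(f_x)_{x\in\Z_d}$ of $\C^d$, indexed modulo $d$, with $f_{x+m}=\bar f_x$. The operators $b_x:=c(f_x)$ obey
\begin{equation}\label{eq:car}
b_{x+m}=b_x^\dagger,\qquad\{b_x^\dagger,b_y\}=\delta_{xy}.
\end{equation}
So $b_1,\dots,b_m$ are the annihilation operators of $m$ modes, and the indices $x$ and $x+m$ belong to the same mode. Matrix entries with indices $x,y$ are always taken in the frame under discussion: $M_{xy}:=f_x^\dagger Mf_y$. Every $M\in\K$ has an \emph{eigenframe}, a frame in which it is diagonal. Indeed, if the real orthonormal basis $(o_a)$ brings $\Gamma$ to its normal form with $2\times2$ blocks, take $f_k=(o_{2k-1}+io_{2k})/\sqrt2$ for $1\le k\le m$.

\paragraph{Gaussian states.}
A state is \emph{Gaussian} if its odd moments vanish and its even moments are given by Wick's formula. For each $M\in\K$ there is exactly one Gaussian state $\rho_M$ with Nambu matrix $M$. In an eigenframe of $M$ it is the product state in which mode $k$ is occupied with probability $M_{kk}$ \cite{Bra}. Wick's formula passes to subsystems, so the marginal of a Gaussian state on its first modes is the Gaussian state of the corresponding upper left block.

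\subsection{The distance between square roots}\label{subsec:H}

The function $H(P,Q):=\|\sqrt P-\sqrt Q\|_F$ is a metric on positive semidefinite matrices. Part~(i) of the next lemma is the Powers--St{\o}rmer inequality \cite{PS}.

\begin{lemma}[Square roots]\label{lem:roots}
Let $P,Q\succeq0$ and let $Y$ be Hermitian. Then
\[
\text{(i)}\quad H(P,Q)^2\le\|P-Q\|_1,\qquad\qquad\text{(ii)}\quad H(Y^2,P)\le\|Y-\sqrt P\|_F .
\]
\end{lemma}

\begin{proof}
(i) Put $\Delta:=\sqrt P-\sqrt Q$ and $S:=\sqrt P+\sqrt Q$, so that $P-Q=\frac12(\Delta S+S\Delta)$ and $-S\preceq\Delta\preceq S$. In an eigenbasis of $\Delta$ we have $|(P-Q)_{ii}|=|\Delta_{ii}|S_{ii}\ge\Delta_{ii}^2$. Sum over $i$.

(ii) The square root of $Y^2$ is $|Y|$, and $\|Y-\sqrt P\|_F^2-\||Y|-\sqrt P\|_F^2=2\tr\big((|Y|-Y)\sqrt P\big)\ge0$.
\end{proof}

\begin{lemma}[From matrices to states; cf.\ \cite{PS,Ara}]\label{lem:state}
For all $G,M\in\K$,
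\[
1-F(\rho_G,\rho_M)\le2H(G,M)^2 .
\]
\end{lemma}

\begin{proof}
The matrices $G$ and $\bar G=I-G$ commute, so $\sqrt{G\bar G}$ is real. Put
\[
W_G:=\begin{pmatrix}\sqrt G\\ i\sqrt{\bar G}\end{pmatrix},\qquad
P_G:=W_GW_G^\dagger=\begin{pmatrix}G&-i\sqrt{G\bar G}\\ i\sqrt{G\bar G}&\bar G\end{pmatrix}.
\]
Since $W_G^\dagger W_G=I$, the matrix $P_G$ is a projector of rank $d$. Since $P_G+\bar P_G=I$, it is the Nambu matrix of a Gaussian state on $2m$ modes, whose marginal on the first $m$ modes is $\rho_G$. Let $g_1,\dots,g_d$ be an orthonormal basis of $\ker P_G$. The $\bar g_k$ span the range of $P_G$ and complete it to an eigenframe. Hence this Gaussian state is the vacuum $|\psi_G\rangle$ of the modes $c(g_k)$. All their other Fock states hold at least one particle, so
\[
I-|\psi_G\rangle\langle\psi_G|\preceq\sum_kc(g_k)^\dagger c(g_k).
\]
Define $W_M$, $P_M$ and $\psi_M$ in the same way, and take the expectation in $\psi_M$:
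\[
1-F(\rho_G,\rho_M)\le1-|\langle\psi_G|\psi_M\rangle|^2\le\sum_kg_k^\dagger P_Mg_k=\|(I-P_G)W_M\|_F^2 .
\]
As $(I-P_G)W_G=0$, the right side is at most $\|W_M-W_G\|_F^2=2H(G,M)^2$.
\end{proof}

\section{The measurement: pair rotations on a fixed schedule}\label{sec:measurement}

In this section and the next, $\rho$ is any state on $m$ modes and $G$ is its Nambu matrix.

\subsection{The settings}

Fix a frame and put $A_{xy}:=b_x^\dagger b_y$, so that $\langle A_{xy}\rangle=G_{xy}$. Write $\re A:=(A+A^\dagger)/2$ and $\im A:=(A-A^\dagger)/(2i)$. For each $s\in\Z_d$ there are two \emph{settings}. The first measures all the observables $\re A_{xy}$ with $x+y=s$ on one copy, and the second all the $\im A_{xy}$ with $x+y=s$.

The observables of one setting commute. To see this, note that \eqref{eq:car} gives
\begin{equation}\label{eq:relations}
A_{yx}=A_{xy}^\dagger,\qquad A_{x+m,y+m}=\delta_{xy}-A_{xy}^\dagger ,
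\end{equation}
and let $x+y=x'+y'$. If the two pairs have no mode in common, their observables are quadratic in disjoint sets of modes and commute. Otherwise $(x',y')$ is one of $(x,y)$, $(y,x)$, $(x+m,y+m)$, $(y+m,x+m)$, and by \eqref{eq:relations} the two observables agree up to a sign and an additive constant.

Each setting is a Gaussian unitary followed by a readout of occupations, with no ancilla. For indices of different modes, $2\re A_{xy}$ is the difference of the occupations of the two modes $(b_x\pm b_y)/\sqrt2$, and $2\im A_{xy}$ is the same for $(b_x\mp ib_y)/\sqrt2$. Within one mode, $A_{xx}$ is an occupation and $A_{x,x+m}=0$.

\subsection{The raw estimate}

Use each setting on $n$ fresh copies, $2dn$ copies in all. The \emph{raw estimate} $Z$ is the matrix whose entry $Z_{xy}$ has as real part the average outcome of $\re A_{xy}$, and as imaginary part that of $\im A_{xy}$.

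\begin{lemma}[Noise of one entry; cf.\ {\cite[Lemma~3.3]{Rub}}]\label{lem:noise}
The matrix $Z$ is Hermitian, $Z+\bar Z=I$, and
\[
\E\,|Z_{xy}-G_{xy}|^2\le\frac{G_{xx}+G_{yy}}{2n}\qquad\text{for all }x,y\in\Z_d .
\]
\end{lemma}

\begin{proof}
The relations \eqref{eq:relations} connect observables of the same setting, so the outcomes obey them too: $Z_{yx}=\overline{Z_{xy}}$ and $Z_{x+m,y+m}=\delta_{xy}-\overline{Z_{xy}}$. Since $f_x^\dagger\bar Zf_y=\overline{Z_{x+m,y+m}}$, these are the first two claims.

Let $A:=A_{xy}$. From $b_xb_x^\dagger\preceq I$ we get $A^\dagger A\preceq b_y^\dagger b_y$, and likewise $AA^\dagger\preceq b_x^\dagger b_x$. As $\E Z_{xy}=G_{xy}$,
\[
n\,\E|Z_{xy}-G_{xy}|^2\le\big\langle(\re A)^2+(\im A)^2\big\rangle=\tfrac12\langle A^\dagger A+AA^\dagger\rangle\le\tfrac12(G_{xx}+G_{yy}).\qedhere
\]
\end{proof}

\subsection{Clipping}

Let $\Clip Z$ be the matrix obtained from $Z$ by moving each eigenvalue to the nearest point of $[0,1]$.

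\begin{lemma}[Clipping]\label{lem:clip}
Let $Z$ be Hermitian with $Z+\bar Z=I$. Then $\Clip Z\in\K$, and $\|\Clip Z-P\|_1\le3\|Z-P\|_1$ for every $P\succeq0$.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the negative eigenspaces of $Z$, and put $Z_-:=-\Pi Z\succeq0$. The positive part of $Z-I=-\bar Z$ is $\overline{Z_-}$, so $\Clip Z=Z+Z_--\overline{Z_-}$. Adding the complex conjugate gives $I$, so $\Clip Z\in\K$. Moreover $\|\Clip Z-Z\|_1\le2\tr Z_-\le2\tr\big(\Pi(P-Z)\big)\le2\|Z-P\|_1$.
\end{proof}

\section{The frame: bootstrapping the square root}\label{sec:frame}

A \emph{round with $n$ shots} starts from an estimate $M\in\K$. It chooses an eigenframe of $M$ by any fixed rule, forms the raw estimate $Z$ in that frame from $2dn$ fresh copies, and returns $M':=\Clip Z$.

\begin{proposition}[One round]\label{prop:round}
Let $M\in\K$, $n\ge1$ and $v:=d^2/n$. Then
\[
\E\,H(G,M')^2\le4v+8\sqrt v\,H(G,M).
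\]
\end{proposition}

\begin{proof}
Work in the chosen eigenframe. Put $R:=\sqrt G$ and $h:=H(G,M)$, and let $D$ be the diagonal matrix with $D_{xx}:=\sqrt{G_{xx}}=\|Rf_x\|$.

\emph{(1) The frame.} Since $0\le R_{xx}\le D_{xx}$,
\[
\|(D-R)f_x\|^2=2D_{xx}^2-2D_{xx}R_{xx}\le2\big(D_{xx}^2-R_{xx}^2\big)=2\sum_{y\ne x}|R_{yx}|^2 .
\]
The off-diagonal entries of $R$ are those of $R-\sqrt M$, because $\sqrt M$ is diagonal. Summing over $x$ gives $\|D-R\|_F\le\sqrt2\,h$.

\emph{(2) The noise.} Define a Hermitian matrix $X$ by
\[
X_{xy}:=\frac{Z_{xy}-G_{xy}}{D_{xx}+D_{yy}} .
\]
If a denominator vanishes, then by Lemma~\ref{lem:noise} so does the numerator, almost surely, and we put $X_{xy}:=0$. Thus $Z=R^2+DX+XD$. Lemma~\ref{lem:noise} also gives $\E|X_{xy}|^2\le1/(2n)$, so $\xi:=\|X\|_F$ satisfies
\begin{equation}\label{eq:xi}
\E\,\xi^2\le v/2 .
\end{equation}

\emph{(3) Completing the square.} Put $Y:=R+X$ and $\tau:=\|Z-Y^2\|_1$. Then
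\[
Z-Y^2=(D-R)X+X(D-R)-X^2 ,
\]
so $\tau\le2\sqrt2\,h\,\xi+\xi^2$ by step~(1). By \eqref{eq:xi},
\begin{equation}\label{eq:tau}
\E\,\tau\le2\sqrt v\,h+v/2 .
\end{equation}
Lemma~\ref{lem:clip} gives $\|M'-Y^2\|_1\le3\tau$. By the two parts of Lemma~\ref{lem:roots},
\[
H(M',G)\le H(M',Y^2)+H(Y^2,G)\le\sqrt{3\tau}+\xi .
\]
Hence $H(M',G)^2\le4(\tau+\xi^2)$ by the Cauchy--Schwarz inequality. Take expectations and insert \eqref{eq:xi} and \eqref{eq:tau}.
\end{proof}

\section{All Gaussian states: the main theorem}\label{sec:main}

\begin{theorem}[Single-copy tomography of fermionic Gaussian states]\label{thm:main}
For every $m\ge1$ and $\eps\in(0,1]$ there is a single-copy adaptive protocol that uses
\[
N\le2.1\cdot10^5\,m^3/\eps^2
\]
copies and has the following property. For every fermionic Gaussian state $\rho$ on $m$ modes, pure modes allowed, it outputs a Gaussian state $\hat\rho$ with
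\[
\E\big[1-F(\rho,\hat\rho)\big]\le8704\,m^3/N ,
\]
and with probability at least $2/3$ both $1-F(\rho,\hat\rho)\le\eps^2/4$ and $\|\hat\rho-\rho\|_1\le\eps$ hold.
\end{theorem}

The lower bound \cite[Thm.~1.1]{RubLB} states that, for $0<\eps\le1/3600$, a single-copy adaptive protocol that learns every such state to trace distance $\eps$ with probability $2/3$ uses more than $m^3/(8\,553\,600\,\eps^2)$ copies. In that range the sample complexity is therefore $\Theta(m^3/\eps^2)$, and we recover all of \cite[Thm.~5.1]{Rub}.

\paragraph{Protocol.}
Let $J$ be the least integer with $2^J\ge13056\,m^2/\eps^2$, and put $M_0:=I/2$. For $j=1,\dots,J$, obtain $M_j$ from $M_{j-1}$ by a round with $2^j$ shots. Output $\hat\rho:=\rho_{M_J}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho=\rho_G$, and put $e_j:=\E\,H(G,M_j)^2$ and $v_j:=d^2/2^j$. We show by induction that
\begin{equation}\label{eq:induction}
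e_j\le136\,v_j .
\end{equation}
The eigenvalues of $G$ lie in $[0,1]$, so $e_0\le m\le136\,v_0$. Round $j$ uses fresh copies, so Proposition~\ref{prop:round} applies conditionally on the earlier rounds. With Jensen's inequality and $e_{j-1}\le272\,v_j$ it gives
\[
e_j\le4v_j+8\sqrt{v_je_{j-1}}\le\big(4+8\sqrt{272}\big)v_j\le136\,v_j .
\]

The number of copies is
\[
N=2d\sum_{j=1}^J2^j<8m\cdot2^J<16\cdot13056\,m^3/\eps^2<2.1\cdot10^5\,m^3/\eps^2 .
\]
By Lemma~\ref{lem:state} and \eqref{eq:induction},
\[
\E\big[1-F(\rho,\hat\rho)\big]\le2e_J\le\frac{1088\,m^2}{2^J}\le\min\Big\{\frac{8704\,m^3}N,\ \frac{\eps^2}{12}\Big\}.
\]
By Markov's inequality, $1-F(\rho,\hat\rho)\le\eps^2/4$ with probability at least $2/3$. On that event \eqref{eq:fvdg} gives $\|\hat\rho-\rho\|_1\le\eps$.
\end{proof}

\section{Discussion: what the proof uses and what else it gives}\label{sec:discussion}

The error is weighted in the frame in which it was measured. For this reason the correlations between the outcomes of one shot never enter, and Gaussianity is used only in Lemma~\ref{lem:state}. Proposition~\ref{prop:round} holds for every starting estimate, so no round has to succeed with high probability and there is no union bound to produce a logarithm. Apart from averaging outcomes and compiling the settings, the classical work in a round is the diagonalisation of one $2m\times2m$ matrix.

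\paragraph{Rounds of adaptivity.}
The doubling schedule has $O(\log(2m/\eps))$ rounds. The theorem of \cite{Rub} does not restrict this number, but the protocol behind it has only $\lceil\log_2\log_2m\rceil+2$. In trace distance our rounds can be scheduled to do as well.

\begin{proposition}[Few rounds]\label{prop:few}
For $m\ge1$ and $\eps\in(0,1]$, a sequence of $\lceil\log_2\log_2(2m)\rceil+1$ rounds with $O(m^3/\eps^2)$ copies in total gives $\|\hat\rho-\rho\|_1\le\eps$ with probability at least $2/3$, for every Gaussian state $\rho$ on $m$ modes.
\end{proposition}

The proof is in Appendix~\ref{app:rounds}.

\paragraph{Unstructured states.}
The argument also applies to a density matrix $G$ on $\C^d$, for any $d$. Take any orthonormal basis as a frame, put $A_{xy}:=f_yf_x^\dagger$, replace $\Clip Z$ by the positive part of $Z$, and start from $M_0:=0$. The observables of a setting again commute, and the inequalities of Lemmas~\ref{lem:noise} and~\ref{lem:clip} still hold. So \eqref{eq:induction} holds, and $e_J\le544\,d^3/N$. Let $\hat G:=M_J/\tr M_J$, or any state if $M_J=0$. Then
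\[
1-F(G,\hat G)\le1-\big(\tr G^{1/2}\hat G^{1/2}\big)^2=\min_{t\ge0}\big\|G^{1/2}-t\,\hat G^{1/2}\big\|_F^2\le H(G,M_J)^2 .
\]
Thus $O(d^3/\gamma)$ single copies reach infidelity $\gamma$. The bounds of \cite{CHLLS,FO} for this task carry logarithmic factors. Those papers also treat states of low rank, and \cite{FO} treats stronger losses; we do neither.

\section{Open questions}\label{sec:open}

\begin{question}[adaptivity]
Can $O(m^3/\eps^2)$ single copies learn every fermionic Gaussian state in trace distance with a bounded number of rounds, or with no adaptivity at all?
\end{question}

\begin{question}[blocks of copies]
For joint measurements on $k$ copies, \cite[Thm.~6.1(v)]{Rub} places the rate on all Gaussian states between $m^3/(\eps^2\min\{\sqrt k,m\})$ and $m^3/\eps^2$. Does an analogue of Proposition~\ref{prop:round} for blocks attain the lower value?
\end{question}

\appendix
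\section{Proofs for Section~\ref{sec:discussion}}\label{app:rounds}

This appendix uses two published inequalities. The first is due to Araki and Yamagami \cite[Thm.~1]{AY}: for all square matrices $B,C$ of the same size, with $|B|:=(B^\dagger B)^{1/2}$,
\begin{equation}\label{eq:AY}
\big\||B|-|C|\big\|_F\le\sqrt2\,\|B-C\|_F .
\end{equation}
The second is \cite[Thm.~1]{BMEL}, written for Nambu matrices:
\begin{equation}\label{eq:BMEL}
\|\rho_P-\rho_Q\|_1\le\|P-Q\|_1\qquad(P,Q\in\K).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
\emph{(1) Constant accuracy.} We use a doubly exponential schedule, as in \cite[Sec.~4]{Rub}. Put $L:=\lceil\log_2\log_2(2m)\rceil$ and $t_k:=2^{2^k+k-1}$. Then $t_0=1$, $t_L\ge m$ and $t_{k+1}/t_k^2=2^{2-k}$. Start from $I/2$, for which $H(G,I/2)^2\le t_L$. For $k=L-1,\dots,0$ run a round with $\lceil81d^2\,2^{2-k}\rceil$ shots, so that $v\le t_k^2/(81t_{k+1})$. If $\E H^2\le t_{k+1}$ before this round, then Proposition~\ref{prop:round} gives $\E H^2\le(\frac4{81}+\frac89)t_k\le t_k$ after it. These $L$ rounds use $O(m^3)$ copies and end with an estimate $M$ such that $\E\,H(G,M)^2\le1$.

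\emph{(2) The last round.} Run one more round, with $\lceil(129d/\eps)^2\rceil$ shots, and output $\hat\rho:=\rho_{M'}$. In the notation of the proof of Proposition~\ref{prop:round}, we claim that
\begin{equation}\label{eq:linear}
\|\rho_G-\rho_{M'}\|_1\le4\xi+16\tau .
\end{equation}
By \eqref{eq:xi} and \eqref{eq:tau}, the right side has expectation at most $4\sqrt{v/2}+32\sqrt v+8v\le43\sqrt v\le\eps/3$. Markov's inequality then proves the proposition.

\emph{(3) Proof of \eqref{eq:linear}.} We may assume $\tau\le\frac18$, since the left side is at most $2$. The real symmetric matrix $S:=Y^2+\bar Y^2$ has $\|S-I\|_1\le2\tau$, because $Z+\bar Z=I$. So $S\succ0$ and $\|Y\|_\op\le\frac32$. Put $B:=YS^{-1/2}$ and $Q:=B^\dagger B$. Then $Q+\bar Q=I$, so $Q\in\K$ and $\|B\|_\op\le1$. It follows that
\[
\|Y-B\|_1=\|B(S^{1/2}-I)\|_1\le2\tau,\qquad
\|Y^2-Q\|_1=\|Y(Y-B)+(Y-B)^\dagger B\|_1\le5\tau .
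\]
With $\|M'-Y^2\|_1\le3\tau$ and \eqref{eq:BMEL}, this gives $\|\rho_Q-\rho_{M'}\|_1\le8\tau$. By \eqref{eq:AY}, $H(Q,G)\le\sqrt2\,\|B-R\|_F\le\sqrt2\,(\xi+2\tau)$. Lemma~\ref{lem:state} and \eqref{eq:fvdg} then give $\|\rho_G-\rho_Q\|_1\le4\xi+8\tau$. Adding the two bounds proves \eqref{eq:linear}.
\end{proof}

\end{document}
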